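\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\m}{\mathrm{m}}
\newcommand{\eps}{\varepsilon}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{defn}[theorem]{Definition}

\title{On sharp complexity constants of minimum Frobenius norm models
for derivative-free trust-region algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The dimension of a problem enters the complexity of derivative-free
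trust-region algorithms through the error constants of their models. This
work studies these constants for minimum Frobenius norm models built from
inexact values on a $\Lambda$-poised set of $p+1$ points in $\R^n$. We show
that the function and gradient constants are
$O(\sqrt n+(p-n)+p\sqrt{\Lambda^2-1})$, and that this order is attained for
every $\Lambda\ge1$ and every $n<p\le cn^2$, where $c>0$ is an absolute
constant. In particular, $1$-poisedness guarantees errors of order $\sqrt n$
exactly when $p-n=O(\sqrt n)$. We also bound the Hessian of the model by
$O(\Lambda\min\{p,\,p-n+\Lambda\sqrt n\})$ and the pseudoinverse of the
scaled sample matrix by $2\Lambda+4\sqrt{p(\Lambda^2-1)}$. Both bounds are
sharp in the same range, the first one provided that $p-n\ge\sqrt n$ or that
$\Lambda$ exceeds an absolute constant.
\end{abstract}

\noindent\textbf{Keywords}: Minimum Frobenius norm, Poisedness, Sharp error
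bounds, Derivative-free optimization

\section{Introduction}

A model-based derivative-free algorithm replaces $f:\R^n\to\R$ by a
polynomial $\m$ fitted on a sample set
$\Y=\{y^0,\dots,y^p\}\subset\overline B(y^0,\delta)$. As in~\cite{VKPS,SS},
we allow the fit to be inexact and only ask that
\begin{equation}\label{relaxed}
 \abs{\m(y^j)-f(y^j)}\le\kappa\delta^2,\qquad j=0,\dots,p.
\end{equation}
When there are too few points to determine a quadratic, the usual choice is
the one whose Hessian has the smallest Frobenius norm~\cite{CSV,Powell}.
Complexity analysis then requires bounds for $\abs{f-\m}/\delta^2$,
$\norm{\nabla f-\nabla\m}/\delta$ and $\norm{\nabla^2\m}$ in terms of $n$,
$p$ and the poisedness constant $\Lambda\ge1$ of $\Y$.

In~\cite{SS}, Schwertner and Sobral obtained such bounds
under~\eqref{relaxed}, building on~\cite[Chapter~5]{CSV}. They bounded the
Hessian by $O(np\Lambda)$ and the pseudoinverse of the scaled sample matrix
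by $O(\sqrt n\,p\Lambda)$, which gives function and gradient constants
$O(n^{3/2}p^{5/2}\Lambda^2)$. In~\cite{R24}, Roberts treated exact
interpolation in convex sets. He proved that $\Y$ is
$O(\sqrt p\,\Lambda)$-poised for linear regression and obtained a gradient
constant $O(p^{3/2}\Lambda(L+\norm{\nabla^2\m}))$, where $L$ is the Lipschitz
constant of $\nabla f$; see also the survey~\cite{R25}. In~\cite{CHR}, Chen,
Hare and Roberts gave bounds in terms of the inverse of the KKT matrix instead
of $\Lambda$. A natural benchmark for all three constants is $O(p\Lambda)$. It
comes from the classical argument that bounds each Lagrange polynomial by
$\Lambda$ and adds up the terms, used for regression in~\cite[Lemma~3.3]{R24}.

For linear interpolation this benchmark can be beaten. In
\cite[Theorem~4.3]{CS}, Chaudhry and Scheinberg found the gradient constant
$L\sqrt n\sqrt{n(\Lambda^2-1)+2}$ for $p=n$, which is $O(\sqrt n)$ when
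$\Lambda=1+O(1/n)$. Constants of order $\sqrt n$ are what drive the complexity
bounds of~\cite{CS,CSS}. In~\cite[Theorem~3.3]{CSS} the model may have a
quadratic term, but poisedness still refers to linear interpolation and the
bound on the Hessian is a hypothesis. We ask what can be deduced from
poisedness in the minimum Frobenius norm sense alone. The answer is expressed
by
\begin{equation}\label{Gamma}
 \Gamma=\sqrt n+(p-n)+p\sqrt{\Lambda^2-1},\qquad
 \Gamma_H=\Lambda\min\{p,\;p-n+\Lambda\sqrt n\}.
\end{equation}

Our contributions are the following:
\begin{itemize}
\item the function and gradient constants are $O(\Gamma)$ and the Hessian is
$O(\Gamma_H)$. These orders never exceed $p\Lambda$, and both equal $\sqrt n$
when $p-n=O(\sqrt n)$ and $\Lambda=1+O(1/n)$;
\item for any number of points, the pseudoinverse is bounded by
$2\Lambda+4\sqrt{p(\Lambda^2-1)}$, hence by $2$ for $1$-poised sets;
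\item matching lower bounds hold for $n<p\le cn^2$ and all $\Lambda\ge1$,
except for the Hessian when $p-n<\sqrt n$ and $\Lambda$ is below an absolute
constant. In particular, the $O(\sqrt n)$ bound of~\cite{CS} fails for
quadratic models on $2n+1$ points, even if $\Lambda=1$.
\end{itemize}

Section~\ref{sec:models} describes the models and their Lagrange polynomials.
Upper bounds are proved in Section~\ref{sec:upper} and lower bounds in
Section~\ref{sec:lower}. Section~\ref{sec:conclusions} collects the results
in a table and lists what remains open.

We write $\overline B(x,\delta)$ for a closed Euclidean ball, $\norm\cdot$ for
the Euclidean and spectral norms, and $\ip AB=\tr(A^TB)$ for the inner product
of the Frobenius norm $\norm\cdot_F$. The diagonal part of $B$ is $\Diag B$,
the canonical vectors are $e_i$, and $[i=j]$ is $1$ if $i=j$ and $0$
otherwise. We always assume $n<p\le q=(n^2+3n)/2$ and abbreviate
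\[
 k=p-n,\qquad \eps=\sqrt{\Lambda^2-1}.
\]

\section{Minimum Frobenius norm models}\label{sec:models}

Given values $\gamma_0,\dots,\gamma_p$, the model $\m$ is the polynomial of
degree at most two with $\m(y^j)=\gamma_j$ whose Hessian $H$ minimizes
$\ip H{\W H}$, where
\[
 \W H=H+\omega\Diag H,\qquad\omega\in\{0,1\}.
\]
The case $\omega=0$ is the Frobenius norm of~\cite{Powell,R24}. The case
$\omega=1$ minimizes $\sum_{i\le j}H_{ij}^2$, which is the definition
in~\cite{CSV,SS}. All our results hold for both.

Let $z_j=(y^j-y^0)/\delta$ and let $Z\in\R^{p\times n}$ have rows
$z_1^T,\dots,z_p^T$. This is the matrix $\hat{\mathbf L}_s$ of~\cite{SS}. The
set $\Y$ is \emph{poised} if the model exists and is unique for all values,
that is, if $Z$ has rank $n$ and all values can be interpolated. The
construction commutes with shifts and scalings, so we define the Lagrange
polynomial $\ell_j$ as the model on $\{0,z_1,\dots,z_p\}$ with
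$\ell_j(z_i)=[i=j]$. A poised set is \emph{$\Lambda$-poised} if
$\abs{\ell_j}\le\Lambda$ in $\overline B(0,1)$ for $j=0,\dots,p$. This is
equivalent to the definition in~\cite{SS}; see~\cite[Section~5.3]{CSV}.

Three assumptions are used for the upper bounds.

\begin{assumption}\label{A1}
The function $f$ is differentiable and $\nabla f$ is $L$-Lipschitz in
$\overline B(y^0,\delta)$.
\end{assumption}

\begin{assumption}\label{A2}
The values satisfy $\abs{\gamma_j-f(y^j)}\le\kappa\delta^2$ for
$j=0,\dots,p$.
\end{assumption}

\begin{assumption}\label{A3}
The set $\Y\subset\overline B(y^0,\delta)$ is poised and
$\abs{\ell_j}\le\Lambda$ in $\overline B(0,1)$ for $j=1,\dots,p$.
\end{assumption}

Assumption~\ref{A3} is weaker than $\Lambda$-poisedness, since it does not
involve $\ell_0$. From now on, sums over $j$ run from $1$ to $p$. For $j\ge1$
we write
\[
 \ell_j(x)=g_j^Tx+x^TB_jx,\qquad B_j=B_j^T,\qquad G=[g_1\ \cdots\ g_p].
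\]
Evaluating at $\pm v$ gives $\abs{g_j^Tv}+\abs{v^TB_jv}\le\Lambda$ for unit
vectors $v$. Therefore
\begin{equation}\label{basic}
 \norm{g_j}\le\Lambda,\qquad\norm{B_j}\le\Lambda,\qquad
 \abs{\ell_j(x)}\le\Lambda\norm x\quad\text{if }\norm x\le1.
\end{equation}

For $\mu\in\R^p$, let $D_\mu$ be the diagonal matrix with diagonal $\mu$, and
define
\[
 A(\mu)=\sum_j\mu_jz_jz_j^T=Z^TD_\mu Z,\qquad \mathcal N=\ker Z^T,\qquad
 \mathcal A=A(\mathcal N),\qquad\mathcal H=\W^{-1}\mathcal A.
\]
Note that $\dim\mathcal H\le\dim\mathcal N=k$. As in~\cite{Powell}, the KKT
conditions say that
\begin{equation}\label{kkt}
 g^Tx+x^TBx\ \text{ is the model of its own values if and only if }\
 B\in\mathcal H.
\end{equation}
Let $\{E_a\}$ be a basis of $\mathcal H$ with $\ip{E_a}{\W E_b}=[a=b]$, so
that $\norm{E_a}_F\le1$. For any $M\in\R^{n\times n}$, let $\mu(M)\in\R^p$
have the entries $\ip{B_j}M$.

\begin{lemma}\label{structure}
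If $\Y$ is poised, then $GZ=I$ and, for every $M\in\R^{n\times n}$,
\begin{gather}
 A(\mu(M))=\sum_a\ip{E_a}M\,\W E_a,\label{proj}\\
 \norm{A(\mu(M))}_F^2\le2\sum_a\ip{E_a}M^2\le2\norm M_F^2.\label{bessel}
\end{gather}
\end{lemma}
\begin{proof}
The model depends linearly on the values. Hence, by~\eqref{kkt},
\[
 g^Tx+x^TBx=\sum_j(g^Tz_j+z_j^TBz_j)\,\ell_j(x),
 \qquad g\in\R^n,\ B\in\mathcal H.
\]
Taking $B=0$ gives $GZ=I$ and $\sum_j(g^Tz_j)B_j=0$ for all $g$. Thus
$\mu(M)\in\mathcal N$ and $A(\mu(M))=\W B'$ for some $B'=\sum_ac_aE_a$. Taking
$g=0$ and $B=E_a$ gives $\sum_j(z_j^TE_az_j)B_j=E_a$, so
$c_a=\ip{A(\mu(M))}{E_a}=\ip{E_a}M$. This is~\eqref{proj}. The map $\W$ is
self-adjoint with eigenvalues in $\{1,2\}$, whence
$\norm{\W B'}_F^2\le2\sum c_a^2$ and $\norm{B'}_F^2\le\sum c_a^2$. Since
$\sum c_a^2=\ip{B'}M\le\norm{B'}_F\norm M_F$, we obtain~\eqref{bessel}.
\end{proof}

When $\Lambda$ is close to $1$, the point $z_j$ almost maximizes $\ell_j$, so
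the gradient there is almost radial. To quantify this we use the
Bernstein--Szeg\H o inequality~\cite[Section~5.1]{BE}: a real trigonometric
polynomial $T$ of degree at most two satisfies $(T')^2+4T^2\le4\max T^2$.

\begin{lemma}\label{radial}
Under Assumption~\ref{A3}, for $j=1,\dots,p$ we can write
\[
 g_j+2B_jz_j=\nu_jz_j+\tau_j,\qquad
 \abs{\nu_j}\le\Lambda^2+\Lambda,\qquad\norm{\tau_j}\le2\eps.
\]
\end{lemma}
\begin{proof}
Choose $\tau_j$ orthogonal to $z_j$. Then
$\nu_j\norm{z_j}^2=1+z_j^TB_jz_j$, and~\eqref{basic} gives
$\norm{z_j}\ge1/\Lambda$ and the bound on $\nu_j$. If $w$ is a unit vector
orthogonal to $z_j$, the curve $z_j\cos\phi+w\sin\phi$ stays in the unit ball.
The restriction $T(\phi)$ of $\ell_j$ to it has $\abs T\le\Lambda$, $T(0)=1$
and $T'(0)=w^T\tau_j$. Hence $(w^T\tau_j)^2\le4(\Lambda^2-1)$.
\end{proof}

\section{Upper bounds}\label{sec:upper}

We will use twice that $s^2\le a^2+bs$ implies $s\le a+b$ when $a,b\ge0$. The
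first theorem improves~\cite[Theorem~3.11]{SS}.

\begin{theorem}\label{thm:pinv}
Suppose that Assumption~\ref{A3} holds. Then
\[
 \norm{Z^\dagger}\le2\Lambda+4\sqrt{p(\Lambda^2-1)}.
\]
\end{theorem}
\begin{proof}
Let $\norm v=1$ and $\sigma=\norm{Zv}$. By~\eqref{proj} with $M=e_iv^T$,
\begin{align*}
 \sum_j(z_j^Tv)\,z_j^TB_jv
 &=\sum_{i=1}^n\ip{A(\mu(e_iv^T))}{e_iv^T}
  =\sum_a(E_av)^T\big(E_av+\omega(\Diag E_a)v\big)\\
 &\ge-\frac14\sum_a\norm{(\Diag E_a)v}^2
  =-\frac14\sum_{i=1}^nv_i^2\sum_a\ip{E_a}{e_ie_i^T}^2\ge-\frac14,
\end{align*}
where the last step is~\eqref{bessel}. Also $\sum_j(z_j^Tv)(g_j^Tv)=1$,
because $GZ=I$. Lemma~\ref{radial} now gives
\[
 \frac12\le\sum_j(z_j^Tv)\,v^T(\nu_jz_j+\tau_j)
 \le2\Lambda^2\sigma^2+2\eps\sqrt p\,\sigma .
\]
Thus $\sigma^{-2}\le4\Lambda^2+4\eps\sqrt p\,\sigma^{-1}$, and so
$\sigma^{-1}\le2\Lambda+4\eps\sqrt p$.
\end{proof}

\begin{remark}
By~\cite[Theorem~3.3]{SS}, any quadratic satisfying~\eqref{relaxed} whose
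Hessian has norm at most $\kappa_H$ has gradient constant
$O(\norm{Z^\dagger}\sqrt p\,(L+\kappa+\kappa_H))$. For $\Lambda=1+O(1/p)$,
Theorem~\ref{thm:pinv} reduces this to $O(\sqrt p\,(L+\kappa+\kappa_H))$,
whatever the number of points.
\end{remark}

\subsection{Hessian of the model}

Let $r_j=\gamma_j-\gamma_0-\nabla f(y^0)^T(y^j-y^0)$. Affine functions are
their own models, so Assumptions~\ref{A1} and~\ref{A2} give
\begin{equation}\label{repr}
 \m(y^0+\delta x)=\gamma_0+\delta\nabla f(y^0)^Tx+\sum_jr_j\ell_j(x),
 \qquad\abs{r_j}\le\tfrac12(L+4\kappa)\delta^2.
\end{equation}
It is therefore enough to estimate
\[
 \Omega_L=\max_{\norm v=1}\sum_j\abs{g_j^Tv},\qquad
 \Omega_Q=\max_{\norm v=1}\sum_j\abs{v^TB_jv}.
\]
By~\eqref{basic}, both are at most $p\Lambda$, which is the benchmark of the
introduction. The improvement comes from the next lemma: since the range of
$Z$ has codimension $k$, the matrix $A(\mu)$ controls all but $4k$ entries of
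$\mu$.

\begin{lemma}\label{ell1}
Under Assumption~\ref{A3}, every $M\in\R^{n\times n}$ satisfies
\[
 \norm{\mu(M)}_1\le4k\norm{\mu(M)}_\infty+4\Lambda^2\sqrt n\,\norm M_F .
\]
\end{lemma}
\begin{proof}
Write $\mu=\mu(M)$ and $A=A(\mu)$, and let $t_1\ge\dots\ge t_P$ be the
positive entries of $\mu$. Fix $r$ with $k<r\le P-k$ and let $S$ be the index
set of $t_1,\dots,t_{k+r}$. The vectors in the range of $Z$ that are supported
in $S$ form a space of dimension at least $r$. By the singular value
decomposition of $G$ on this space, it contains orthonormal vectors
$w_1,\dots,w_r$ whose images $Gw_i$ are mutually orthogonal. Since $GZ=I$, we
have $ZGw_i=w_i$. Thus $s_i=\norm{Gw_i}$ is positive and
\[
 (Gw_i)^TA(Gw_i)=w_i^TD_\mu w_i\ge t_{k+r},\qquad
 \sum_{i=1}^rs_i^2\le\sum_{j\in S}\norm{g_j}^2\le(k+r)\Lambda^2 .
\]
The vectors $Gw_i/s_i$ are orthonormal. By Jensen's inequality,
\[
 \norm A_F^2\ge t_{k+r}^2\sum_{i=1}^rs_i^{-4}
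 \ge\frac{t_{k+r}^2\,r^3}{(k+r)^2\Lambda^4},
\]
that is, $t_{k+r}\le\Lambda^2\norm A_F(r^{-1/2}+kr^{-3/2})$. If $P>2k$,
comparison with an integral bounds the sum of the last factor over
$k<r\le P-k$ by $(2\sqrt{P-k}-2\sqrt k)+2\sqrt k$. In all cases,
\[
 t_1+\dots+t_P\le2k\norm\mu_\infty+2\Lambda^2\norm A_F\sqrt{(P-k)_+}.
\]
The same holds for the $P'$ positive entries of $-\mu$, and
$(P-k)_++(P'-k)_+\le n$. Hence
$\norm\mu_1\le4k\norm\mu_\infty+2\sqrt{2n}\,\Lambda^2\norm A_F$, and we
conclude by~\eqref{bessel}.
\end{proof}

We can now improve~\cite[Theorem~3.10]{SS}. No upper bound on $\delta$ is
needed.

\begin{theorem}\label{thm:hess}
Suppose that Assumptions~\ref{A1}, \ref{A2} and~\ref{A3} hold. Then
\[
 \norm{\nabla^2\m}\le(L+4\kappa)\Lambda\min\{p,\;4(p-n+\Lambda\sqrt n)\}
 \le4(L+4\kappa)\Gamma_H .
\]
\end{theorem}
\begin{proof}
Lemma~\ref{ell1} with $M=vv^T$, together with~\eqref{basic}, gives
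\begin{equation}\label{OmegaQ}
 \Omega_Q\le\min\{p\Lambda,\;4k\Lambda+4\Lambda^2\sqrt n\},
\end{equation}
and~\eqref{repr} gives $\norm{\nabla^2\m}\le(L+4\kappa)\Omega_Q$.
\end{proof}

\subsection{Function and gradient errors}

In the linear case, a set with $\Lambda$ close to $1$ is nearly
orthonormal~\cite{CS}. The next lemma starts from the same idea and uses it to
control the terms $B_jz_j$ of Lemma~\ref{radial}.

\begin{lemma}\label{mixed}
Suppose that Assumption~\ref{A3} holds with $\Lambda^2\le4/3$, and let
$R=4k+p\eps^2$. Then $\norm{ZZ^T}_F\le2\sqrt n+R$, and
$\sum_j\abs{z_j^TB_jv}\le\sqrt3\,R$ for every unit vector $v$.
\end{lemma}
\begin{proof}
Let $\sigma_1,\dots,\sigma_n$ be the singular values of $Z$ and
$\Delta_i=(\sigma_i-\sigma_i^{-1})^2$. We have $\sum\sigma_i^2\le p$, while
$GZ=I$ implies $\sum\sigma_i^{-2}\le\norm G_F^2\le p\Lambda^2$. Therefore
\begin{equation}\label{sing}
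 \sum_{i=1}^n\Delta_i\le2k+p\eps^2,\qquad\sigma_i^2\le2+\Delta_i,\qquad
 1-2\sigma_i^2\le\Delta_i/4,
\end{equation}
the last inequality being $(3\sigma_i-\sigma_i^{-1})^2\ge0$. The first two
give the bound on $K=ZZ^T$.

Let $Q$ be the positive part of the symmetric matrix $I-2K$. Then
$0\preceq I-Q\preceq2K$ and, by~\eqref{sing},
$\tr Q\le k+(2k+p\eps^2)/4$. The function $\tr(D_\mu PD_\mu P')$ is
nonnegative and monotone in the positive semidefinite matrices $P,P'$. Hence,
for all $\mu\in\R^p$,
\[
 4\norm{A(\mu)}_F^2=\tr\big((2D_\mu K)^2\big)
 \ge\tr\big((D_\mu(I-Q))^2\big)\ge\norm\mu^2-2\sum_jQ_{jj}\mu_j^2 .
\]
We apply this to $\mu(e_iv^T)$ and sum over $i$. By~\eqref{bessel}
and~\eqref{basic},
\[
 \sum_j\norm{B_jv}^2\le8\sum_a\norm{E_av}^2+2\Lambda^2\tr Q
 \le12k+\tfrac23p\eps^2\le3R .
\]
Since $B_j\in\mathcal H$, the vectors $B_jv$ span a space of dimension at most
$k$. Let $\Pi$ be the orthogonal projector onto it. Then
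$\sum_j\norm{\Pi z_j}^2$ is at most the sum of the $\min\{k,n\}$ largest
$\sigma_i^2$, which is at most $R$ by~\eqref{sing}. The result follows from
$\abs{z_j^TB_jv}\le\norm{\Pi z_j}\norm{B_jv}$ and the Cauchy--Schwarz
inequality.
\end{proof}

The following theorem is our main upper bound.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{A1}, \ref{A2} and~\ref{A3} hold, and let
$\Gamma$ be given by~\eqref{Gamma}. Then, for all
$y\in\overline B(y^0,\delta)$,
\[
 \abs{f(y)-\m(y)}\le20(L+4\kappa)\Gamma\delta^2,\qquad
 \norm{\nabla f(y)-\nabla\m(y)}\le23(L+4\kappa)\Gamma\delta .
\]
\end{theorem}
\begin{proof}
By~\eqref{repr}, the two errors are at most
\[
 \big(\tfrac L2+\kappa+\tfrac12(L+4\kappa)(\Omega_L+\Omega_Q)\big)\delta^2
 \quad\text{and}\quad
 \big(L+\tfrac12(L+4\kappa)(\Omega_L+2\Omega_Q)\big)\delta .
\]
It suffices to show that $\Omega_Q\le6\Gamma$ and $\Omega_L\le32\Gamma$. If
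$\Lambda^2>4/3$, both follow from $p\Lambda\le2p\eps$. Assume then that
$\Lambda^2\le4/3$. The bound on $\Omega_Q$ follows from~\eqref{OmegaQ}, and
Lemma~\ref{radial} gives $\abs{\nu_j}\le5/2$.

Let $\Theta=4k+p\eps\ge R$. Choose signs $s_j$ such that $u=\sum_js_jg_j$ has
norm $\Omega_L$, and put
\[
 w=\sum_js_j\nu_jz_j,\qquad M=\sum_js_j\nu_jz_jz_j^T .
\]
We have $u-w=\sum_js_j(\tau_j-2B_jz_j)$ and
$\norm M_F^2\le(5/2)^2\sum_{i,j}(z_i^Tz_j)^2$. Since $\eps\le1/\sqrt3$,
Lemmas~\ref{radial} and~\ref{mixed} give
\[
 \norm{u-w}\le2p\eps+2\sqrt3\,R\le4\Theta,\qquad
 \norm M_F\le\tfrac52(2\sqrt n+\Theta).
\]
The interpolation conditions $z_j^TB_iz_j=[i=j]-g_i^Tz_j$ show that the $i$-th
entry of $\mu(M)$ is $s_i\nu_i-g_i^Tw$. Consequently,
\[
 \norm{\mu(M)}_\infty\le\tfrac52+\Lambda(\Omega_L+4\Theta),\qquad
 u^Tw\le\tfrac52p+\norm{\mu(M)}_1 .
\]
We insert these estimates and Lemma~\ref{ell1} into
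$\Omega_L^2=u^T(u-w)+u^Tw$. Using $\Lambda\le6/5$ and $4k\le\Theta$, and then
$p=n+k$ and $16k\le\Theta^2$, we get
\begin{align*}
 \Omega_L^2
 &\le4\Theta\Omega_L+\tfrac52p+10k+\tfrac65\Theta(\Omega_L+4\Theta)
   +\tfrac{40}3\sqrt n\,(2\sqrt n+\Theta)\\
 &\le\tfrac{11}2\Theta\Omega_L+\big(6\sqrt n+\tfrac52\Theta\big)^2 .
\end{align*}
Hence $\Omega_L\le6\sqrt n+8\Theta\le32\Gamma$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

In this section the constants hidden in $O(\cdot)$ are absolute, and
``large'' means above an absolute threshold. We construct one small set for
each term in~\eqref{Gamma} and then complete it to the prescribed $n$ and $p$.

\begin{defn}
A \emph{block} of dimension $N$ is a set of nonzero points in the unit ball of
$\R^N$ which is poised once the origin is added, and whose space $\mathcal A$
is spanned by diagonal matrices and matrices with zero diagonal. Its
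\emph{excess} is its number of points minus $N$. It is \emph{separated} if its
points and the origin are at mutual distances at least $1/2$. A
\emph{$\Lambda$-block} is a separated block with $\abs{\ell_j}\le\Lambda$ for
$j\ge1$ and $0\le\sum_j\ell_j(x)\le2\norm x^2$ in the unit ball. A
\emph{signed sum} is a polynomial $\Phi=\sum_js_j\ell_j$ with
$s_j\in\{-1,0,1\}$.
\end{defn}

For a block, $\mathcal H=\mathcal A$ for both values of $\omega$. Suppose that
$Z$ has full column rank, that $\mathcal A$ is spanned as in the definition,
and that we exhibit polynomials with values $[i=j]$, no constant term and
quadratic part in $\mathcal A$. Then the set is a block and, by~\eqref{kkt},
these are its Lagrange polynomials. All the formulas below are verified in
this way. We identify symmetric matrices with quadratic forms.

The \emph{simplex} $\mathcal S_d$, $d\ge2$, consists of unit vectors
$u_1,\dots,u_d\in\R^{d-1}$ with pairwise inner products $-1/(d-1)$. They
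satisfy $\sum u_i=0$ and $\sum u_iu_i^T=\frac d{d-1}I$. Here $\mathcal N$
consists of the constant vectors and $\mathcal A$ is spanned by $I$. With
\[
 X_i(x)=(1-1/d)\,u_i^Tx,\qquad\text{so that }X_i(u_{i'})=[i=i']-1/d,
\]
the Lagrange polynomials are $X_i(x)+\norm x^2/d$.

The \emph{product} $\mathcal R_d$ consists of the $d^2$ points
$(u_i,u_j)/\sqrt2$. Its space $\mathcal N$ is spanned by the constant array
and the arrays with zero row and column sums. Thus $\mathcal A$ is spanned by
$I$ and all the bilinear forms in the two components $x,x'$, and
\[
 \ell_{ij}(x,x')=2X_i(x)X_j(x')+\frac{\sqrt2}d\big(X_i(x)+X_j(x')\big)
 +\frac{\norm x^2+\norm{x'}^2}{d^2}.
\]
In the unit ball,
$\abs{\ell_{ij}}\le(1-\frac1d)^2+\frac2d(1-\frac1d)+\frac1{d^2}=1$. So
$\mathcal S_d$ and $\mathcal R_d$ are $1$-blocks, of excess $1$ and
$(d-1)^2+1$. In both cases the Lagrange polynomials add up to the squared norm.

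\begin{lemma}\label{complete}
Let $k\le n^2/64$. A block of dimension $N\le n/2$ and excess less than $k$
can be completed to a block of $p$ points in $\R^n=\R^N\times\R^{n-N}$ without
changing its polynomials $\ell_j$, $j\ge1$. The new Lagrange polynomials are
bounded by $1$ in the unit ball and add up to $\norm{x'}^2$, where $x'$ is the
second component. The completion of a $\Lambda$-block is separated and,
with the origin, $\Lambda$-poised.
\end{lemma}
\begin{proof}
For a union of blocks in complementary coordinate subspaces, $\mathcal N$ and
$\mathcal A$ are direct sums. The union is therefore a block with the same
Lagrange polynomials. We must supply a dimension $n'\ge n/2$ and an excess
$1\le k'\le n'^2/16$. If $k'\le n'$, take $k'$ simplices whose dimensions add
up to $n'$. Otherwise, take $\mathcal R_{b+1}$, where $b$ is the largest
integer with $b^2+1<k'$. The remaining excess is between $1$ and $2b+1$, and
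the remaining dimension is $n'-2b\ge2b+1$, so simplices finish the
construction. The last claim follows from $\ell_0=1-\sum_j\ell_j$.
\end{proof}

The first construction accounts for the terms that contain $\eps$.

\begin{lemma}\label{layers}
There is an absolute constant $C_1$ with the following property. Let
$(\mathcal Z_1,\mathcal Z_2)$ be $(\mathcal S_J,\mathcal S_J)$,
$(\mathcal S_J,\mathcal S_{J+1})$, or $(\mathcal R_d,\mathcal R_d)$ with
$J=d^2$. Let $\mathcal Z_a$ have $J_a$ points and dimension $N_a$. If $J$ is
large and $J\eps^2\ge C_1^2$, there is a $\Lambda$-block of $J_1+J_2$ points
and dimension $N_1+N_2+1$ with $\norm{Z^\dagger}\ge\sqrt J\eps/C_1$, for which
a signed sum takes the value $2J\eps/C_1$ in the unit ball.
\end{lemma}
\begin{proof}
For $\beta\ge J^{-1/2}$, set $h=1/(2J\beta)\le1/(2\sqrt J)$,
$\rho_2=\sqrt{1-h^2}$ and $\rho_1=\rho_2(N_1/N_2)^{1/4}$, so that
$\rho_a=1-O(1/J)$. In coordinates $x=(x_1,x_2,t)$, take the two layers
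$\{(\rho_1z,0,h):z\in\mathcal Z_1\}$ and
$\{(0,\rho_2z,-h):z\in\mathcal Z_2\}$. They are separated and span the space.
The space $\mathcal N$ consists of the pairs of weights, from the spaces
$\mathcal N$ of $\mathcal Z_1$ and $\mathcal Z_2$, that have equal sums. Hence
$\mathcal A$ is spanned by the bilinear forms of the products, if any, and by
\[
 S(x)=\frac{\rho_1^2\norm{x_1}^2/N_1+\rho_2^2\norm{x_2}^2/N_2+2h^2t^2}
 {\rho_1^4/N_1+2h^4}.
\]
This form equals $1$ at all the points, and $0\le S(x)\le2\norm x^2$ for large
$J$. If $\tilde\ell$ is a Lagrange polynomial of $\mathcal Z_a$, the
corresponding new one is
\[
 \ell(x)=\tilde\ell(x_a/\rho_a)-\frac{\norm{x_a}^2}{J_a\rho_a^2}
 +\frac{S(x)\pm t/h}{2J_a},
\]
with the plus sign for $a=1$. These polynomials add up to $S$. In the unit
ball, $\abs{\tilde\ell(x_a/\rho_a)}\le\rho_a^{-2}\norm{x_a}$ by the argument
for~\eqref{basic}. As $1/J\le\beta^2$, there is an absolute $C_1$ such that
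\[
 \abs{\ell(x)}\le\norm{x_a}+\beta\abs t+O(1/J)
 \le\sqrt{1+\beta^2}+O(1/J)\le\sqrt{1+C_1^2\beta^2}.
\]
The choice $\beta=\eps/C_1$ gives a $\Lambda$-block. Opposite signs on the two
layers give $\Phi=t/h$, and the unit vector $v$ of the $t$-axis has
$\norm{Zv}\le2h\sqrt J$.
\end{proof}

The second construction accounts for the term $k\Lambda$, including the case
$\Lambda=1$.

\begin{lemma}\label{cycle}
Let $d$ be a large power of two and $\Lambda\ge1$. There is a $\Lambda$-block
of $4d^2$ points and dimension $4d-3$ for which a signed sum is a quadratic
form with maximum at least $\Lambda d^2/4$ in the unit ball.
\end{lemma}
\begin{proof}
\emph{The points.} Take as $u_i$ the normalized rows of a Sylvester--Hadamard
matrix without its constant column, so that all their entries are
$\pm1/\sqrt{d-1}$. Use coordinates $x=(x_0,x_1,x_2,x_3,t)$, with
$x_a\in\R^{d-1}$ and indices modulo $4$. For a parameter $\lambda\ge1/2$, let
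\[
 h=\frac1{d\sqrt{2\lambda}}\le\frac1d,\qquad(h_0,h_1,h_2,h_3)=(h,0,-h,0),
 \qquad\rho_a=(-1)^a\sqrt{(1-h_a^2)/2}.
\]
Layer $a$ consists of the $d^2$ unit vectors $z^a_{ij}$ with $x_a=\rho_au_i$,
$x_{a+1}=\rho_au_j$, $t=h_a$ and the other components zero. The four layers
are separated and span the space.

\emph{The space $\mathcal A$.} The following weights belong to $\mathcal N$.
\begin{enumerate}
\item Arrays on one layer $a$ with zero row and column sums. They produce all
the bilinear forms in $x_a,x_{a+1}$.
\item For fixed $b$ and $i$, the weights $\xi/\rho_b$ on layer $b$ and
$-\xi/\rho_{b-1}$ on layer $b-1$, where $\xi=[i=i']-1/d$ at a point whose
component $x_b$ is a multiple of $u_{i'}$. They produce a nonzero multiple of
\[
 \psi_{b,i}(x)=(u_i^Tx_b)^2-\frac{\norm{x_b}^2}{d-1}+\zeta_b\,t\,u_i^Tx_b,
 \qquad\zeta_b=\frac{2(h_b-h_{b-1})}{\rho_b-\rho_{b-1}}.
\]
Here $\zeta_0=\zeta_1=-\zeta_2=-\zeta_3=O(1/d)$.
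\item Weights that are constant on each layer and agree on layers $0$ and $2$.
They produce the span of $t^2$, $\norm{x_1}^2+\norm{x_2}^2$ and
$\norm{x_3}^2+\norm{x_0}^2$.
\end{enumerate}
These families span independent spaces of dimensions $4(d-1)^2$, $4(d-1)$ and
$3$. The total is $4d^2-(4d-3)$, so they span $\mathcal N$. The forms of the
first two families have zero diagonal and those of the third are diagonal.

\emph{The Lagrange polynomials.} On the sample points, the indicator of layer
$a$ is
\[
 \chi_a=\frac{t^2+h_at}{2h^2}\quad(a\text{ even}),\qquad
 \chi_a=\norm{x_a}^2+\norm{x_{a+1}}^2-\frac{1-h^2}{2h^2}\,t^2
 \quad(a\text{ odd}).
\]
On a layer $a\in\{b-1,b\}$ we have $X_i(x_b)=\rho_a\xi$ and
$\psi_{b,i}=\pi_a\xi$, where
\[
 \pi_a=\rho_a^2\frac{d(d-2)}{(d-1)^2}+\zeta_bh_a\rho_a\frac d{d-1}
 =\frac12+O(d^{-2})
\]
depends only on the parity of $a$. Both functions vanish on the other layers.
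Define $\alpha_a,\beta_a$ by $\alpha_a\rho_a+\beta_a\pi_a=1$ and
$\alpha_a\rho_{a+1}+\beta_a\pi_{a+1}=0$. Then
$\alpha_a=(-1)^a/\sqrt2+O(d^{-2})$ and $\beta_a=1+O(d^{-2})$, and the Lagrange
polynomial of $z=z^a_{ij}$ is
\begin{equation}\label{exact}
 \ell=\frac{X_i(x_a)X_j(x_{a+1})}{\rho_a^2}
 +\frac{\alpha_a}d\big(X_i(x_a)+X_j(x_{a+1})\big)
 +\frac{\beta_a}d\big(\psi_{a,i}+\psi_{a+1,j}\big)+\frac{\chi_a}{d^2}.
\end{equation}
The polynomials of layer $a$ add up to $\chi_a$, and $\sum_a\chi_a=\norm x^2$.
Introduce the orthonormal coordinates
$r=(-1)^a(u_i^Tx_a+u_j^Tx_{a+1})/\sqrt2$ and
$w=(u_i^Tx_a-u_j^Tx_{a+1})/\sqrt2$. The point $z$ has $r=\sqrt{1-h_a^2}$,
$t=h_a$ and all other coordinates zero. Expanding~\eqref{exact} gives
\begin{equation}\label{expand}
 \ell=\Big(1-\frac1d\Big)r^2-\Big(1-\frac3d\Big)w^2+(-1)^a\lambda t^2
 +\frac rd+\lambda h_at+O(d^{-2}).
\end{equation}
The remainder is a polynomial whose linear and quadratic parts have norms
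$O(d^{-2})$, uniformly in $\lambda\ge1/2$. In particular,
$\abs\ell\le2+2\lambda$ in the unit ball. If $\Lambda\ge4$, we take
$\lambda=\Lambda/4$ and obtain a $\Lambda$-block.

\emph{A parameter that gives a $1$-block.} By~\eqref{exact}, $\ell$ is a
function of $r,w,t$ and $\norm{x_a}^2+\norm{x_{a+1}}^2$, and this function
does not depend on $i,j$. For odd $a$ we have $\zeta_{a+1}=-\zeta_a$, so
$\ell$ is invariant under $(w,t)\mapsto(-w,-t)$ and $\nabla\ell(z)$ is
parallel to $z$. For even $a$ we have $\zeta_{a+1}=\zeta_a$, so $\ell$ is even
in $w$ and $\nabla\ell(z)$ lies in the $(r,t)$-plane. The cases $a=0$ and
$a=2$ differ only by $t\mapsto-t$. For $a=0$ and $1/2\le\lambda\le3/4$,
\eqref{expand} gives
\[
 (r\,\partial_t\ell-t\,\partial_r\ell)(z)=(3\lambda-2)h+O(d^{-2}).
\]
This quantity is continuous in $\lambda$ and, for large $d$, has opposite
signs at the two endpoints. Choose $\lambda$ where it vanishes. Then, in every
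layer, $\nabla\ell(z)=\nu z$ for some $\nu$.

Write $\ell=g^Tx+x^TBx$. From $\ell(z)=1$ and~\eqref{expand} we get
$\nu=2-g^Tz=2-1/d+O(d^{-2})$, while the largest eigenvalue of $B$ is
$1-1/d+O(d^{-2})\le\nu/2$. Hence, for $\norm x\le1$,
\[
 \ell(x)\le1+\nu z^T(x-z)+\tfrac\nu2\norm{x-z}^2
 =1+\tfrac\nu2(\norm x^2-1)\le1 .
\]
Since $\lambda h\le1/d$, \eqref{expand} also gives
$\ell(x)\ge-1+3/d-2/d-O(d^{-2})\ge-1$. We have a $1$-block, which we use when
$\Lambda<4$.

In both cases $\lambda\ge\Lambda/8$. The signed sum
$\sum_a(-1)^a\chi_a=2t^2/h^2-\norm x^2$ has maximum
$4\lambda d^2-1\ge\Lambda d^2/4$.
\end{proof}

The third construction shows that the factor $\Lambda^2$ in $\Gamma_H$ is
needed.

\begin{lemma}\label{clusters}
There are absolute constants $\Lambda_0\ge3$ and $c_1>0$ such that, for large
$N$ and $\Lambda\ge\Lambda_0$, some block of dimension $N$ and excess $1$ has
the following properties. In the unit ball, $\abs{\ell_j}\le\Lambda$ for
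$j\ge1$ and $\abs{\sum_j\ell_j}\le1$. For some unit vector $v$, the numbers
$s_j=-\sin(3\pi v^Tz_j)$ equal $\pm1$ and
$\norm{\sum_js_jB_j}\ge c_1\min\{N\Lambda,\sqrt N\Lambda^2\}$.
\end{lemma}
\begin{proof}
Write $N+1=d_1+\dots+d_4$, with parts that differ by at most one. For
$0<\theta\le1/2$, let $\eta=\max\{\theta^2/\sqrt N,\theta/N\}$ and
\[
 t=(-\tfrac12,-\tfrac16,\tfrac16,\tfrac12),\qquad w=(1,-1,-1,1),\qquad
 b=(-1,3,-3,1).
\]
Use coordinates $\xi\in\R^3$ and $x_a\in\R^{d_a-1}$, $a=1,\dots,4$. Cluster
$a$ consists of the points with $\xi=(1/2,t_a,\eta w_a)$,
$x_a\in\theta\mathcal S_{d_a}$ and the other components zero. The vectors
$(1,1,1,1)$, $t$ and $w$ form a basis of $b^\perp$. Hence $Z$ has rank $N$,
and $\mathcal N$ is spanned by the vector $\mu$ that equals $b_a/d_a$ on
cluster $a$. The form $A=A(\mu)$ is
\[
 4\eta\,\xi_2\xi_3+\theta^2\sum_{a=1}^4\frac{b_a}{d_a-1}\norm{x_a}^2 .
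\]
Since $\theta^4/N\le\eta^2$, we have $2\eta\le\norm A\le\norm A_F=O(\eta)$.
The values $z_i^TAz_i$ are $O(\eta^2)$ and constant on each cluster.

Let $z_j$ belong to cluster $a$, and let $X$ be the linear function $X_i$ of
the corresponding vertex of $\mathcal S_{d_a}$. Set
$B_j=\mu_jA/\norm A_F^2$. Subtract from $e_j$ the values of
$x^TB_jx+X(x_a)/\theta$ at the sample points. The result is orthogonal to
$\mu$, constant on each cluster and has entries $O(1/N)$. It is therefore the
vector of values of a linear function of $\xi$ with gradient $O(1/(N\eta))$.
Adding this function to $x^TB_jx+X(x_a)/\theta$ gives $\ell_j$. In the unit
ball,
\[
 \abs{\ell_j}\le1/\theta+O(1/(N\eta))\le C_2/\theta
\]
for an absolute $C_2$. Moreover, $\sum_j\ell_j=2\xi_1$, because this sum is
linear and equals $1$ at all the points.

Take $\Lambda_0=\max\{3,2C_2\}$ and $\theta=C_2/\Lambda$, and let $v$ be the
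unit vector of the $\xi_2$-axis. Then $s_j$ is the sign of $\mu_j$, and
$\sum_js_jB_j=8A/\norm A_F^2$ has norm of order
$1/\eta=\min\{\sqrt N/\theta^2,N/\theta\}$. Finally, a rotation of the
$(\xi_2,\xi_3)$-plane by $\pi/4$ makes $A$ diagonal, so the rotated set is a
block.
\end{proof}

We can now match the three theorems of Section~\ref{sec:upper}. Exact
interpolation, $\kappa=0$, is included.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds for all
$n<p\le cn^2$, $\Lambda\ge1$, $L,\kappa\ge0$ and $\delta>0$. Each item is
satisfied by some $\Lambda$-poised set of $p+1$ points in
$\overline B(y^0,\delta)$, some bounded $f$ with $L$-Lipschitz gradient in
$\R^n$, and some values obeying Assumption~\ref{A2}:
\begin{enumerate}
\item[(i)] $\norm{Z^\dagger}\ge c\big(\Lambda+\sqrt{p(\Lambda^2-1)}\big)$;
\item[(ii)] $\max\abs{f-\m}\ge c(L+\kappa)\Gamma\delta^2$ and
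$\max\norm{\nabla f-\nabla\m}\ge c(L+\kappa)\Gamma\delta$, with maxima taken
in $\overline B(y^0,\delta)$;
\item[(iii)] $\norm{\nabla^2\m}\ge c(L+\kappa)\Gamma_H$, provided that
$p-n\ge\sqrt n$ or $\Lambda\ge\Lambda_0$.
\end{enumerate}
\end{theorem}
\begin{proof}
By scaling, assume that $y^0=0$ and $\delta=1$. For small $c$, the dimension
$n$ is large and $k\le n^2/64$. We write $\gtrsim$ for inequalities up to an
absolute factor. Blocks of excess $1$ are used in dimension $N=n$ if $k=1$,
and in dimension $N=\lfloor n/2\rfloor$ otherwise. For large $k$, let $d$ be a
power of two with $\sqrt k/4<d\le\sqrt k/2$. The blocks of dimension $4d-3$
in Lemmas~\ref{layers} and~\ref{cycle} then have dimension at most $n/2$ and
excess less than $k$. Thus, for $k>1$, Lemma~\ref{complete} applies to all
these blocks. Completion preserves signed sums and does not decrease
$\norm{Z^\dagger}$.

(i) Consider Lemma~\ref{layers} with simplices if $k\le n$, and with
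$\mathcal R_d$ if $k>n$. In both cases $J\gtrsim p$. If $J\eps^2\ge C_1^2$, it
gives $\norm{Z^\dagger}\gtrsim1+\sqrt p\,\eps$, which suffices because
$\Lambda\le1+\eps$. Otherwise $\Lambda+\sqrt p\,\eps=O(1)$, and we use
$\mathcal S_{N+1}$, for which $\norm{Z^\dagger}\ge1/\sqrt2$.

(ii) We first find a signed sum with $\max\abs\Phi\gtrsim\Gamma$. Note that
$\Gamma\le\sqrt n+n\eps+2k\Lambda$. On $\mathcal S_{N+1}$, signs with
$\abs{\sum s_i}\le1$ satisfy $\norm{\sum s_iu_i}^2\ge N+1$, so
$\max\abs\Phi\ge\norm{\nabla\Phi(0)}\gtrsim\sqrt n$. Lemma~\ref{layers} with
simplices gives $\max\abs\Phi\gtrsim n\eps$, unless $n\eps=O(\sqrt n)$.
Lemma~\ref{cycle} gives $\max\abs\Phi\gtrsim k\Lambda$, unless $k=O(1)$, in
which case $k\Lambda=O(\sqrt n+n\eps)$. The best of these sets has the
required signed sum $\Phi=\sum_js_j\ell_j$.

The function $\varphi(x)=(1-16\norm x^2)_+^2$ is continuously differentiable
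and vanishes for $\norm x\ge1/4$. Its Hessian has norm at most $128$ for
$\norm x<1/4$. As the set is separated,
\[
 f(x)=\frac L{128}\sum_js_j\varphi(x-z_j)
\]
has an $L$-Lipschitz gradient, $\abs f\le L/128$, $f(0)=0$ and
$f(z_j)=Ls_j/128$. With $\gamma_0=0$ and $\gamma_j=f(z_j)+\kappa s_j$, the
model is $\m=(L/128+\kappa)\Phi$. Since $n$ is large,
\[
 \max\abs{f-\m}\ge(L/128+\kappa)(\max\abs\Phi-1)\gtrsim(L+\kappa)\Gamma .
\]
The gradient bound follows from the mean value theorem, because $f-\m$
vanishes at the origin.

(iii) We have $\Gamma_H=k\Lambda+\min\{n\Lambda,\sqrt n\Lambda^2\}$. If
$k\ge\sqrt n$, Lemma~\ref{cycle} and the construction in (ii) give
$\norm{\nabla^2\m}\gtrsim(L+\kappa)k\Lambda$. If $\Lambda\ge\Lambda_0$, the
completed block of Lemma~\ref{clusters} is $\Lambda$-poised, since
$\abs{\ell_0}\le3$. Take $f(x)=-L\sin(3\pi v^Tx)/(9\pi^2)$, $\gamma_0=0$ and
$\gamma_j=f(z_j)+\kappa s_j$, with $s_j=0$ at the added points. Then
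$\m=(L/(9\pi^2)+\kappa)\sum_js_j\ell_j$, which gives the second term of
$\Gamma_H$. If both conditions hold, we take the better example. If
$k<\sqrt n$, the second term dominates the first. If $k\ge\sqrt n$ and
$\Lambda<\Lambda_0$, the second term is at most $\Lambda_0$ times the first.
\end{proof}

\begin{remark}
Some restriction in (iii) is necessary. Let $\Y$ be $1$-poised with $p=n+1$.
Then $\ell_0$ is maximal at the origin, so $\ell_0=1-x^TBx$ with
$B=\sum_jB_j$, $\norm B\le2$ and $z_j^TBz_j=1$. As $\dim\mathcal H\le1$, we
have $B_j=\theta_jB$, where $\theta_j=1-g_j^Tz_j\ge0$ and $\sum_j\theta_j=1$.
Hence $\Omega_Q\le2$ and $\norm{\nabla^2\m}\le2(L+4\kappa)$.
\end{remark}

\section{Conclusions}\label{sec:conclusions}

For $n<p\le cn^2$ and every $\Lambda\ge1$, we determined up to an absolute
factor the worst-case function and gradient errors of relaxed minimum
Frobenius norm models. Their order is that of the bound of~\cite{CS} for
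linear interpolation, plus $\Lambda$ for each additional point.
Table~\ref{table} compares the results with the earlier estimates. When
$p-n=O(\sqrt n)$ and $\Lambda=1+O(1/n)$, both error constants and the Hessian
are $O(\sqrt n)$, which is the size used in the iteration count
of~\cite[Section~2]{CSS}. When $p-n$ grows faster than $\sqrt n$ within the
range above, no choice of $\Lambda$ guarantees this.

\begin{table}[ht]
\centering
\begin{tabular}{lllll}
\toprule
\textbf{Quantity}&\textbf{Order in~\cite{SS}}&\textbf{Termwise order}&
\textbf{New bound}&\textbf{Theorem}\\
\midrule
$\abs{f-\m}/\delta^2$&$n^{3/2}p^{5/2}\Lambda^2$&$p\Lambda$&
$20(L+4\kappa)\Gamma$&\ref{thm:main}\\
$\norm{\nabla f-\nabla\m}/\delta$&$n^{3/2}p^{5/2}\Lambda^2$&$p\Lambda$&
$23(L+4\kappa)\Gamma$&\ref{thm:main}\\
$\norm{\nabla^2\m}$&$np\Lambda$&$p\Lambda$&
$4(L+4\kappa)\Gamma_H$&\ref{thm:hess}\\
$\norm{Z^\dagger}$&$\sqrt n\,p\Lambda$&$\sqrt p\,\Lambda$&
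$2\Lambda+4\sqrt{p(\Lambda^2-1)}$&\ref{thm:pinv}\\
\bottomrule
\end{tabular}
\caption{Bounds for minimum Frobenius norm models, with $\Gamma$ and
$\Gamma_H$ as in~\eqref{Gamma}. The orders omit $L+\kappa$ and, for~\cite{SS},
a factor depending on the largest radius. The termwise order results from
bounding each Lagrange polynomial separately. Theorem~\ref{thm:lower} gives
the matching lower bounds.}\label{table}
\end{table}

Our lower bounds do not cover $cn^2<p\le q$, and the exact order of the
Hessian remains open when $p-n<\sqrt n$ and $\Lambda<\Lambda_0$. It would also
be useful to bound the number of point replacements needed to reach
$\Lambda=1+O(1/n)$ for these models, since this would turn the present
constants into bounds on the number of function evaluations.

\end{document}
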